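# Minimax Dimension Reduction for Transformation Models with Log-Concave Predictors via Pairwise Principal Lq Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract:** The principal Lq support vector machine of Artemiou and Dong (2016) is justified for a fixed dimension and a fixed cost, under the linearity condition. We determine the accuracy that is possible without these restrictions in the model $Y=g(\beta^{\mathsf T}X+\sigma\varepsilon)$, where $g$ is an unknown strictly increasing function, $X$ is log-concave and the noise is independent of $X$. For $n\ge Cp\log^2n$, the minimax error is, up to constant factors, the smaller of $1$ and
$$\sigma\sqrt{p/n}+\sqrt{\sigma p}/n+p/n^2 .$$
A polynomial-time algorithm that is given $\sigma$ attains this rate with no smoothness condition on $g$ and no density or moment condition on the noise. Under a moment condition we also bound the effect of the cost $\lambda$. A principal Lq machine with $q>1$, fitted to pairwise differences, acts as a local method with bandwidth $\sigma+\lambda^{-1/3}$. When $\sigma\le\sqrt{p/n}$, this single convex program attains the minimax rate for every sufficiently large cost.

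**Keywords and phrases:** Linearity condition, minimax rate, misclassification penalty, rank correlation, single-index model.

## 1. Introduction

Sufficient dimension reduction replaces a $p$-dimensional predictor $X$ by a few linear combinations $\beta^{\mathsf T}X$ that retain all of its information about a response $Y$. The smallest subspace spanned by such coefficients is the central space $\mathcal S_{Y|X}$ (Cook, 1998). Many estimators of this space, beginning with sliced inverse regression (Li, 1991), use the responses only through their ordering. They are usually shown to be root-$n$ consistent under the linearity condition, which asks that $E(X|\beta^{\mathsf T}X)$ be linear.

Li, Artemiou and Li (2011) replaced slice means by separating hyperplanes, and Artemiou and Dong (2016) extended their principal support vector machine to the Lq loss. In the simulations of the latter paper, accuracy depends markedly on the cost $\lambda$, and the authors leave its theoretical role open. Their theory fixes $p$ and $\lambda$, and unbiasedness rests on the linearity condition, as it still does in the work of Chang, Park and Yan (2026). A more basic question lies behind the choice of $q$ and $\lambda$. How accurately can the ordering of the responses locate the central space, and can separating hyperplanes reach that accuracy?

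We answer this question for the linear transformation model
$$Y=g(\beta^{\mathsf T}X+\sigma\varepsilon),\qquad \operatorname{var}(\beta^{\mathsf T}X)=1,\tag{1}$$
where $g$ is unknown and strictly increasing and $\varepsilon$ is independent of $X$. It includes the Box–Cox model, the uncensored proportional hazards and proportional odds models, and Model I of Artemiou and Dong (2016). The central space is spanned by $\beta$. We assume that $X$ has an unknown log-concave density. This covers uniform distributions on convex bodies and independent exponential coordinates, for which the linearity condition generally fails.

Our main result is that, for $n\ge Cp\log^2n$, the minimax error is of order $\min\{1,r(\sigma)\}$, where
$$r(\sigma)=\sigma\sqrt{\frac pn}+\frac{\sqrt{\sigma p}}{n}+\frac{p}{n^2}.\tag{2}$$
No logarithmic factor separates the upper and lower bounds. The upper bound is attained in polynomial time for every noise distribution, given a bound on its scale. There are three regimes.

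| Noise level | Order of $r(\sigma)$ |
|---|---|
| $\sigma\ge 1/n$ | $\sigma\sqrt{p/n}$ |
| $p/n^2\le\sigma\le1/n$ | $\sqrt{\sigma p}/n$ |
| $\sigma\le p/n^2$ | $p/n^2$ |

The first is the rate of least squares with $g$ known and normal noise. Thus an arbitrary monotone distortion of the response costs only a constant factor until the noise falls to the spacing of the data. Without noise and with $p$ fixed, the error is of order $n^{-2}$.

The classical estimator for (1) without the linearity condition is the maximum rank correlation estimator of Han (1987). Sherman (1993) proved its root-$n$ normality, and Fan et al. (2020) obtained the rate $\sqrt{p/n}$ in increasing dimension. These results require a smooth population criterion and do not track the noise level, and the estimator maximizes a discontinuous function. The polynomial-time methods of Kakade et al. (2011) and Dai et al. (2022) for monotone single-index regression assume a Lipschitz link and have guarantees slower than root-$n$. Small-noise asymptotics for parametric $g$ go back to Bickel and Doksum (1981).

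The closest results concern a binary response and normal predictors. There the rate for $\sigma\le1$ is $\sqrt{\sigma p/n}+p/n$ up to logarithms (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024). The last two terms of (2) are this rate with $n^2$ in place of $n$. The dependent comparisons among $n$ responses are therefore worth about $n^2$ independent ones, until the least squares bound intervenes. The exponent $2$ is also suggested by Cover's (1967) count of linearly inducible orderings. To our knowledge, the rate (2) has not been established before, even for normal predictors.

Section 2 studies a principal Lq machine for pairs and the effect of its cost. Section 3 gives an algorithm that removes its bias. Section 4 contains the minimax results. Upper bounds are proved in Appendix A and the lower bound in Appendix B.

## 2. Pairwise principal Lq support vector machine

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1), with $2\le p\le n$ and $\sigma\ge0$. Throughout, $X$ has a log-concave density with covariance matrix $\Sigma$. A prime denotes an independent copy. We use one of two conditions on the noise.

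**(N1)** $P(|\varepsilon-\varepsilon'|\le2)\ge1/2$.

**(N2)** $\operatorname{var}(\varepsilon)=1$ and $E|\varepsilon|^{2q+2}\le\kappa$, for given $q>1$ and $\kappa<\infty$.

Condition (N1) only fixes the meaning of $\sigma$, since every distribution satisfies it after rescaling. Condition (N2) implies (N1) by Chebyshev's inequality. The error of a direction $\psi$ is
$$\Delta(\psi)=\{1-\operatorname{corr}^2(\psi^{\mathsf T}X,\beta^{\mathsf T}X)\}^{1/2},\qquad \Delta(0)=1 .$$
For $\Sigma=I_p$, this is $2^{-1/2}$ times the Frobenius distance between the projections onto $\psi$ and $\beta$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $p$, $\sigma$, $\lambda$, $\beta$, $g$ or the density of $X$.

Put
$$W=X-X',\qquad S=\operatorname{sign}(Y-Y'),\qquad \ell(z)=q^{-1}\{(1-z)^+\}^q .$$
Ties have probability zero, and $S=\operatorname{sign}\{\beta^{\mathsf T}W+\sigma(\varepsilon-\varepsilon')\}$ does not involve $g$. Let $\mathbb U_n$ denote the average over ordered pairs of distinct observations, and let $\hat\Sigma$ be the unbiased sample covariance matrix. The population and sample objective functions are
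$$\Lambda(\psi)=\psi^{\mathsf T}\Sigma\psi+\lambda E\,\ell(S\psi^{\mathsf T}W),\qquad
\Lambda_n(\psi)=\psi^{\mathsf T}\hat\Sigma\psi+\lambda\,\mathbb U_n\,\ell(S\psi^{\mathsf T}W).\tag{3}$$
These combine the penalty and loss of Artemiou and Dong (2016) with the pairs of the ranking machine of Herbrich, Graepel and Obermayer (2000). Pairwise differences also underlie contour regression (Li, Zha and Chiaromonte, 2005). There are no slices or intercepts. For $n>p$, the function $\Lambda_n$ almost surely has a unique minimizer $\hat\psi$.

The first result identifies the width of the margin along the true direction.

**Proposition 1.** *Assume (N2) and put $h=\sigma+\lambda^{-1/3}$. There are constants $c,C$, depending only on $q$ and $\kappa$, such that if $h\le c$, then the minimizer $a_0$ of $a\mapsto\Lambda(a\beta)$ over $a\ge0$ satisfies $c/h\le a_0\le C/h$.*

The machine therefore works mainly with pairs whose indices differ by about $h$. The density of $W$ is even, so the components of $W$ uncorrelated with the index have mean zero given $\beta^{\mathsf T}W=0$. For pairs within the margin this symmetry holds approximately, and it takes the place of the linearity condition.

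**Theorem 1.** *Assume (N2) and let $\alpha\in(0,1)$. There is $C=C(\alpha,q,\kappa)$ such that, for $n\ge Cp$ and any $\lambda>0$, with probability at least $1-\alpha$,*
$$\Delta(\hat\psi)\le C\{r(h)+h^2\},\qquad h=\sigma+\lambda^{-1/3}.\tag{4}$$
*If the linearity condition holds and $h\le1/C$, the term $h^2$ can be dropped.*

The bound improves with the cost until $\lambda$ reaches $(\sigma+p/n^2)^{-3}$, and its order is constant from there on. In particular, every $\lambda\ge n^6$ gives an error of order at most $r(\sigma)+\sigma^2$, without knowledge of $\sigma$. The extra term is absorbed when $\sigma\le\sqrt{p/n}$.

## 3. Sample estimation algorithm

The term $h^2$ in (4) bounds a bias. A larger cost does not remove this term, because the margin in Proposition 1 is never of smaller order than $\sigma$. We therefore choose the bandwidth directly, by keeping only pairs that are nearly tied under a current estimate. Restriction to a band is familiar in learning halfspaces (Balcan and Long, 2013; Diakonikolas et al., 2020). Here the symmetry of $W$ permits a band as wide as the square root of the current error, and this extra width yields the middle term of (2).

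For a unit vector $\psi$ and $h>0$, let $Q_\psi=I_p-\psi\psi^{\mathsf T}$ and
$$G(\psi,h)=h^{-1}E\{S\,Q_\psi W\,I(|\psi^{\mathsf T}W|\le h)\}.\tag{5}$$
Let $\hat G(\psi,h)$ be the corresponding average over the pairs in a block of data. For standardized predictors, it gives the limiting direction, as the cost tends to zero, of the machine (3) fitted to the retained pairs within $\psi^\perp$.

**Proposition 2.** *Assume (N1). Let the eigenvalues of $\Sigma$ lie in $[1/2,2]$, and normalize $\beta$ by $\|\beta\|=1$. Write $\beta=a\psi+\theta e$, where $\psi,e$ are orthonormal, $a\ge0$ and $\theta>0$. There are universal constants $c_0,c_1\in(0,1)$ such that, for $0<h\le c_0\sqrt\theta$,*
$$e^{\mathsf T}G(\psi,h)\ge c_1\|G(\psi,h)\|,\qquad e^{\mathsf T}G(\psi,h)\ge\frac{c_1\theta}{\sigma+\theta+h}.$$

Fix $\eta=\min(c_0/2,c_1/9)$ and a constant $A\ge1$. Put $d_k=\sqrt2\,(1-\eta^2)^{k/2}$. If $Ar(\sigma)\ge1$, any output will do. Otherwise let $J$ be the first $k$ with $d_k\le Ar(\sigma)$, and proceed as follows.

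1. Form two disjoint blocks of size $\lfloor n/4\rfloor$. From the remaining observations form disjoint blocks $\mathcal B_0,\dots,\mathcal B_{J-1}$ of sizes
$$n_k=\Big\lfloor\frac n{4J}+\frac n{8(J-k)^2}\Big\rfloor .$$
2. Compute a Cholesky factorization $LL^{\mathsf T}$ of the sample covariance matrix of the first block. Replace every $X_i$ by $L^{-1}X_i$.
3. Let $\psi_0$ be the average of $SW$ over the pairs in the second block, normalized to unit length.
4. For $k=0,\dots,J-1$, put $h_k=\min(\eta\sqrt{d_k},\,\sigma+d_k)$ and compute $\hat G_k=\hat G(\psi_k,h_k)$ from $\mathcal B_k$. Let $\psi_{k+1}$ be the unit vector along $\psi_k+\eta d_k\hat G_k/\|\hat G_k\|$, with $0/0=0$.
5. Estimate $\mathcal S_{Y|X}$ by the span of $\tilde\psi=(L^{\mathsf T})^{-1}\psi_J$.

The algorithm uses $O(n^2p)$ arithmetic operations and depends on the responses only through their ranks.

## 4. Minimax results

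We first state the accuracy of the algorithm.

**Theorem 2.** *Assume (N1) and let $\alpha\in(0,1)$. There are constants $A,C$, depending only on $\alpha$, such that for $n\ge Cp\log^2n$,*
$$P\{\Delta(\tilde\psi)\le C\,r(\sigma)\}\ge1-\alpha .$$

No estimator has a better rate, even if it knows $\sigma$ and the distributions of $X$ and $\varepsilon$, and uses the numerical values of the responses.

**Theorem 3.** *Let $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$. There is a universal constant $c>0$ with the following property. For all $2\le p\le n$, all $\sigma\ge0$ and every estimator $\check\psi$, there are a unit vector $\beta$ and a strictly increasing $g$ such that*
$$P[\Delta(\check\psi)\ge c\min\{1,r(\sigma)\}]\ge1/8 .$$

Theorems 2 and 3 identify the minimax rate at any fixed confidence level above $7/8$. Theorem 3 also shows that, under (N2), the single machine of Theorem 1 is rate optimal when $\lambda\ge n^6$ and $\sigma\le\sqrt{p/n}$.

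The algorithm takes $\sigma$ as an input. Under (N2), the optimal value of (3) supplies a substitute.

**Corollary 1.** *Assume (N2) and $\sigma\le1$, and let $\alpha\in(0,1)$. There is an estimator that does not use $\sigma$, consisting of one fit of (3) and one run of the algorithm, with the following property. For some $C=C(\alpha,q,\kappa)$ and all $n\ge Cp\log^2n$, its error is at most $C\,r(\sigma)$ with probability at least $1-\alpha$.*

## 5. Discussion

For transformation models with log-concave predictors, the ordering of the responses locates the central space at the rate (2), and the linearity condition is not needed to attain it. The cost enters our bound through the bandwidth $\sigma+\lambda^{-1/3}$. The exponent $q>1$ affects only the constants and the required number of moments.

The results concern one index, a monotone transformation and independent noise. Log-concavity is a different restriction from linearity, and neither implies the other. Theorem 1 is about the pairwise machine rather than the sliced estimator of Artemiou and Dong (2016), and we do not claim that its bound is sharp for small costs. The constants have not been optimized. The corresponding rates for several indices, and adaptation to $\sigma$ under (N1) alone, are not settled here.

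## Appendix A

We assume $E(X)=0$, since all procedures are translation invariant. Marginals and convolutions of log-concave densities are log-concave, so the following lemma applies to projections of both $X$ and $W$.

**Lemma 1.** *Let $f$ be a centered log-concave density on $\mathbb R^k$, $k\le3$, whose covariance matrix has eigenvalues in $[1/2,4]$. The following hold with universal constants.*

*(a) $f(x)\ge c$ for $\|x\|\le c$, and $f(x)\le Ce^{-c\|x\|}$ for all $x$.*

*(b) If $k\ge2$ and $f$ is even, then for all $t\in\mathbb R$,*
$$\int_{\mathbb R^{k-1}}(1+\|v\|)^2\,|f(t,v)-f(0,v)|\,dv\le C|t| .$$

**Proof.** Part (a) is known for identity covariance (Lovász and Vempala, 2007; Kim and Samworth, 2016). The general case follows by a linear change of variables.

For (b), let $\rho$ be the radius in (a). The case $|t|>\rho/2$ follows from the upper bound in (a). Otherwise put $\tau=|t|/\rho$ and $z=(\rho\operatorname{sign}t,0)$. Then
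$$(t,v)=(1-\tau)\Big(0,\frac v{1-\tau}\Big)+\tau z,\qquad \Big(0,\frac v{1+\tau}\Big)=\frac{(t,v)-\tau z}{1+\tau}.$$
Since $f(\pm z)\ge c$ and $f\le C$, log-concavity gives
$$e^{-C\tau}f\Big(0,\frac v{1-\tau}\Big)\le f(t,v)\le e^{C\tau}f\Big(0,\frac v{1+\tau}\Big).$$
The function $f(0,\cdot)$ is even and log-concave, so it is nonincreasing along rays. Hence $f(0,v)$ lies between the same two bounds. For $j=0,1,2$, the integral of $\|v\|^j$ times the difference of these bounds is
$$\{e^{C\tau}(1+\tau)^{j+k-1}-e^{-C\tau}(1-\tau)^{j+k-1}\}\int\|v\|^jf(0,v)\,dv\le C\tau.\qquad\square$$

**Lemma 2.** *Let the eigenvalues of $\Sigma$ lie in $[1/2,2]$, let $e,u$ be orthonormal, and let $x>0$ and $k\ge0$. Let $Z\ge1$ be a function of $(\varepsilon,\varepsilon')$. If a symmetric function $\xi$ of two observations satisfies*
$$|\xi|\le Z^k(1+|u^{\mathsf T}W|)\,I(|e^{\mathsf T}W|\le xZ),$$
*then $\operatorname{var}(\mathbb U_n\xi)\le C\,E(Z^{2k+2})\,(x^2/n+x/n^2)$.*

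**Proof.** Apply Lemma 1(a) to $(e^{\mathsf T}X',u^{\mathsf T}X')$. For $j=1,2$ and $y>0$ it gives
$$E\{(1+|u^{\mathsf T}W|)^jI(|e^{\mathsf T}W|\le y)\mid X\}\le Cy(1+|u^{\mathsf T}X|)^j .$$
Condition on the two noises and take $y=xZ$. We obtain
$$E\xi^2\le Cx\,EZ^{2k+1},\qquad E[\{E(\xi|X,\varepsilon)\}^2]\le Cx^2EZ^{2k+2}.$$
By Hoeffding's variance formula, $\operatorname{var}(\mathbb U_n\xi)$ is at most $4/n^2$ times the first quantity plus $4/n$ times the second. $\square$

We use the following form of the Vapnik–Chervonenkis (VC) inequality. Consider $N$ independent observations and a class of events of VC dimension $O(p)$. The largest deviation of an empirical frequency from its mean has expectation at most $C\sqrt{p/N}$, and exceeds this bound by $t$ with probability at most $e^{-2Nt^2}$. The usual proof by symmetrization, chaining and bounded differences does not require identical distributions; see Vershynin (2018, Section 8.3).

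**Lemma 3.** *Let $\Sigma=I_p$ and $\alpha\in(0,1)$. There are a universal $c_2>0$ and a constant $A_0=A_0(\alpha)$ such that the following holds with probability at least $1-\alpha$, provided $n\ge A_0p$ and $A_0p/n^2\le b\le1/A_0$. For every unit vector $u\perp\beta$, at least $c_2n^2b$ ordered pairs satisfy*
$$S=1,\qquad b\le\beta^{\mathsf T}W\le3b,\qquad c_2\le u^{\mathsf T}W\le1 .\tag{6}$$

**Proof.** Put $U=\beta^{\mathsf T}X$. By Lemma 1(a), there is a universal $\rho\le1/2$ such that the density of $(U,u^{\mathsf T}X)$ is at least $c$ on $[-\rho,\rho]^2$ for every $u$. The density of $U$ lies between $c$ and $C$ on $[-\rho,\rho]$.

For $0\le k<\lfloor\rho/(3b)\rfloor$, define a lower bin $[3kb,(3k+1)b)$ and an upper bin $[(3k+2)b,(3k+3)b)$. Record which of the first $\lfloor n/2\rfloor$ values of $U$ fall in each upper bin, and which of the next $\lfloor n/2\rfloor$ fall in each lower bin. Each count is binomial with mean at least $c'nb$, for a universal $c'\le1$. It therefore reaches $\mu=\max(1,\lfloor c'nb\rfloor)$ with probability at least $c\min(1,nb)$.

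Call $k$ good if both of its counts reach $\mu$. The expected number of good indices is at least $c\min(1/b,n^2b)$. Their indicators have nonpositive covariances, by negative association of multinomial counts (Joag-Dev and Proschan, 1983). For large $A_0$, Chebyshev's inequality shows that at least $c\min(1/b,n^2b)$ indices are good with probability at least $1-\alpha/2$.

Condition on the recorded memberships, and keep the first $\mu$ observations in each bin of each good index. The $\mu$ cyclic shifts give $\mu$ matchings of upper to lower observations, with no pair in common. Each matching consists of at least $cN$ independent pairs, where $N=\min(n,n^2b)\ge A_0p$. Together they contain at least $cn^2b$ pairs.

For a matched pair $(i,j)$ and a fixed $u$, the event
$$\varepsilon_i\ge\varepsilon_j,\qquad u^{\mathsf T}X_i\in[\rho/2,\rho],\qquad u^{\mathsf T}X_j\in[-\rho,0]$$
has conditional probability at least $c$. It implies (6) when $c_2\le\rho/2$. The events (6), indexed by $u$, have VC dimension $O(p)$. For large $A_0$, the VC inequality shows that a fixed positive fraction of a given matching satisfies (6) for every $u$, except with probability $e^{-cN}$. A union bound over the $\mu\le N$ matchings completes the proof. $\square$

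In the next two proofs we take $\Sigma=I_p$, by affine equivariance. We write $D=\beta^{\mathsf T}W$ and $Z=1+|\varepsilon|+|\varepsilon'|$. Constants may depend on $q$ and $\kappa$, and dependence on $\alpha$ is shown by a subscript.

**Proof of Proposition 1.** Let $\varphi(a)=\Lambda(a\beta)/\lambda=a^2/\lambda+E\ell(aSD)$. If $SD<0$, then $|D|\le\sigma Z$. Thus, for $a>0$,
$$aSD<1\quad\text{implies}\quad|D|\le\max(1/a,\sigma Z).\tag{7}$$
The density of $D$ is bounded, so for every $x\ge h$,
$$\varphi(1/x)\le x+Cx\,EZ^{q+1}\le Cx.\tag{8}$$

In the other direction, $\varphi(a)\ge\ell(1/2)P(a|D|\le1/2)\ge c/(1+a)$. Symmetry and the Paley–Zygmund inequality give $P(\varepsilon-\varepsilon'<-1)\ge c$. For small $\sigma$, the event
$$\sigma/2\le D\le\sigma,\qquad\varepsilon-\varepsilon'<-1\tag{9}$$
therefore has probability at least $c\sigma$, and on it $S=-1$. Hence $\varphi(a)\ge ca^q\sigma^{q+1}$.

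By (8), $\varphi(a_0)\le Ch$. It follows that
$$\frac1{1+a_0}\le Ch,\qquad \frac{a_0^2}\lambda\le Ch,\qquad a_0^q\sigma^{q+1}\le Ch .$$
The first inequality gives $a_0\ge c/h$ for small $h$. One of $\lambda^{-1/3}$ and $\sigma$ is at least $h/2$, so the second or the third gives $a_0\le C/h$. $\square$

**Proof of Theorem 1.** Let $B$ be a large constant depending on $\alpha,q,\kappa$. By enlarging the constant in the theorem, we may assume that $h\le1/B$ and that $n/p$ is as large as required.

*Case 1: $h\ge Bp/n^2$.* We compare the gradient with the local curvature, as Chardon, Lerasle and Mourtada (2024) do for logistic regression. For $w=(s,v)$ with $s\in\mathbb R$ and $v\perp\beta$, put
$$F(w)=\lambda^{-1}\Lambda_n\{a_0(1+s)\beta+v\},\qquad R=S\ell'(a_0SD).$$
Then
$$\partial_sF(0)=\frac{2a_0^2}{\lambda}\beta^{\mathsf T}\hat\Sigma\beta+\mathbb U_n(Ra_0D),\qquad
\partial_vF(0)=\frac{2a_0}\lambda Q_\beta\hat\Sigma\beta+\mathbb U_n(RQ_\beta W).$$
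By (7) and Proposition 1,
$$|R|\le CZ^{q-1}I(|D|\le ChZ),\qquad |Ra_0D|\le CZ^qI(|D|\le ChZ).\tag{10}$$

The first derivative has mean $a_0\varphi'(a_0)=0$. For the second, let $u\perp\beta$ be a unit vector and let $f$ be the density of $(D,u^{\mathsf T}W)$. Evenness gives $\int yf(0,y)\,dy=0$, so Lemma 1(b) gives $|\int yf(t,y)\,dy|\le C|t|$. Since $R$ is a function of $(D,\varepsilon,\varepsilon')$, (10) yields
$$|E(Ru^{\mathsf T}W)|\le Ch^2EZ^{q+1}.$$
Thus $\|E\nabla F(0)\|\le Ch^2$. Under the linearity condition, $E(Q_\beta X|\beta^{\mathsf T}X)=0$ and this mean is zero.

Each entry of $\hat\Sigma$ in an orthonormal basis has variance at most $C/n$, and both $a_0^2/\lambda$ and $a_0/\lambda$ are at most $Ch$. Applying Lemma 2 to each coordinate of the remaining terms, we get
$$E\|\nabla F(0)\|^2\le Ch^2\delta^2,\qquad \delta^2=\frac pn+\frac p{n^2h}+h^2 .$$
Under linearity the last term of $\delta^2$ is omitted. With probability at least $1-\alpha/2$, therefore, $\|\nabla F(0)\|\le C_\alpha h\delta$.

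Next apply Lemma 3 with $b=1/(6a_0)$ and failure probability $\alpha/2$. Given $\|w\|\le1/8$, choose $u=\pm v/\|v\|$ with the sign of $s$. Either sign will do if $s=0$, and any $u$ will do if $v=0$. For a pair satisfying (6), the argument of $\ell$ is $z+y$, where
$$z=a_0D\in[1/6,1/2],\qquad y=sz+v^{\mathsf T}W .$$
The two terms of $y$ have the same sign, so $c\|w\|\le|y|\le1/4$. Since $\ell''\ge c$ on $[-1/4,3/4]$, such a pair has
$$\ell(z+y)-\ell(z)-\ell'(z)y\ge c\|w\|^2 .$$
The corresponding remainders for all other pairs and for the penalty are nonnegative. Hence
$$F(w)-F(0)\ge-C_\alpha h\delta\|w\|+ch\|w\|^2\qquad\text{for all }\|w\|\le1/8 .$$
The right side is positive on a sphere of radius $C'_\alpha\delta$. This radius is below $1/8$ when $B$ and $n/p$ are large. By convexity the minimizer $(\hat s,\hat v)$ lies inside the sphere, so
$$\Delta(\hat\psi)\le\frac{\|\hat v\|}{a_0(1+\hat s)}\le C_\alpha h\delta .$$
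This proves both claims in Case 1.

*Case 2: $h<x:=Bp/n^2$.* By (8) and Markov's inequality, with probability at least $1-\alpha/2$,
$$\mathbb U_n\ell(S\hat\psi^{\mathsf T}W)\le\lambda^{-1}\Lambda_n(\beta/x)\le C_\alpha x.\tag{11}$$
Apply Lemma 3 with failure probability $\alpha/2$, taking $b$ to be a constant multiple of $x$ so large that $c_2b/q>C_\alpha x$. Write $\hat\psi=a\beta+v$ with $v\perp\beta$, and take $u=-v/\|v\|$, or any $u$ if $v=0$.

If $3ba\le c_2\|v\|$, every pair in (6) has $S\hat\psi^{\mathsf T}W\le0$ and loss at least $1/q$. This contradicts (11). Hence $a>0$ and $\Delta(\hat\psi)\le\|v\|/a\le3b/c_2\le C_\alpha p/n^2$. $\square$

The next lemma is the reason that no regularity of the noise is needed. It is a crude form of the inequality of Alon and Yuster (1995).

**Lemma 4.** *Assume (N1). The function $m(t)=E\operatorname{sign}\{t+\sigma(\varepsilon-\varepsilon')\}$ is odd and nondecreasing. For $t>0$ and $K\ge1$,*
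$$m(Kt)\le5K\,m(t),\qquad m(t)\ge\frac t{20(\sigma+t)} .$$

**Proof.** The variable $\zeta=\sigma(\varepsilon-\varepsilon')$ is symmetric. So $m$ is odd and nondecreasing, and $P(|\zeta|<t)\le m(t)\le P(|\zeta|\le t)$. Let $\pi_j=P\{jt\le\sigma\varepsilon<(j+1)t\}$. By the Cauchy–Schwarz inequality,
$$P(|\zeta|\le Kt)\le\sum_{|i-j|\le\lceil K\rceil}\pi_i\pi_j\le5K\sum_j\pi_j^2\le5K\,m(t).$$
This gives the first inequality. If $t\le2\sigma$, take $K=2\sigma/t$ and use (N1) to get $m(t)\ge t/(20\sigma)$. If $t>2\sigma$, then $m(t)\ge1/2$. $\square$

**Proof of Proposition 2.** Put
$$\omega(t)=m(t)/t,\qquad x=ah+\theta,\qquad\Gamma=\theta\,\omega(x).$$
Lemma 4 gives $\omega(t')\le5\omega(t)$ for $t'\ge t>0$, and $\Gamma\ge\theta/\{20(\sigma+\theta+h)\}$. It suffices to prove that $\|G\|\le C\Gamma$ and $e^{\mathsf T}G\ge c\Gamma$.

The function $M(y)=h^{-1}\int_{-h}^hm(at+y)\,dt$ is odd and nondecreasing. For $a,y>0$, oddness of $m$ gives
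$$M(y)=\frac1{ah}\int_{|y-ah|}^{y+ah}m(t)\,dt .$$
The interval has length $2\min(y,ah)$. On its upper half, $m\ge m(y+ah)/10$ by Lemma 4. Therefore
$$\tfrac1{10}\,y\,\omega(y+ah)\le M(y)\le4y\,\omega(y+ah).$$
These bounds also hold for $a=0$, when $M=2m$. Together with the monotonicity of $M$, they imply
$$|M(\theta y)|\le20(1+|y|)\Gamma\ \text{ for all }y,\qquad M(\theta y)\ge y\Gamma/50\ \text{ for }0\le y\le1.\tag{12}$$

Let $u\perp\psi$ be a unit vector. Let $f(t,v)$ be the joint density of $t=\psi^{\mathsf T}W$ and the projection $v$ of $W$ onto $\operatorname{span}(e,u)$. Since $E(S|W)=m(\beta^{\mathsf T}W)$,
$$u^{\mathsf T}G=\frac1h\int_{-h}^h\!\int m(at+\theta e^{\mathsf T}v)\,(u^{\mathsf T}v)\,f(t,v)\,dv\,dt .$$
By Lemma 4, $|m(at+\theta e^{\mathsf T}v)|\le5(1+\|v\|)m(x)$ for $|t|\le h$. By Lemma 1(b), replacing $f(t,v)$ with $f(0,v)$ changes the right side by at most
$$Ch\,m(x)=C\Gamma hx/\theta\le C(c_0^2+c_0)\Gamma .$$
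After this replacement, the right side is $\int M(\theta e^{\mathsf T}v)(u^{\mathsf T}v)f(0,v)\,dv$. By (12) and Lemma 1(a), its absolute value is at most $C\Gamma$. For $u=e$ its integrand is nonnegative, and the same two results show that it is at least $c\Gamma$. Taking $c_0$ small completes the proof. $\square$

**Proof of Theorem 2.** We may assume $Ar(\sigma)<1$. Since $r(\sigma)\ge n^{-2}$, we have $J\le C\log n$.

We use the following covariance bound (Adamczak et al., 2010; Srivastava and Vershynin, 2013). For each $t>0$ there is $C_t$ such that the sample second moment matrix of at least $C_tp$ i.i.d. centered log-concave vectors with covariance $I_p$ differs from $I_p$ by at most $t$ in expected operator norm. Centering at the sample mean adds $O(p/n)$. Hence, with probability at least $1-\alpha/2$, the covariance matrix of $L^{-1}X$ has eigenvalues in $[1/2,2]$.

Condition on a first block for which this holds, and work in the new coordinates. Rescale the argument of $g$ so that $\|\beta\|=1$. This changes the noise level by a factor of at most $\sqrt2$, which affects only the constants below. We have $\Delta(\tilde\psi)\le2\|\psi_J-\beta\|$, so it suffices to show that $\|\psi_k-\beta\|\le d_k$ for all $k\le J$.

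*The initial value.* The average of $S\beta^{\mathsf T}W$ over the second block has variance at most $C/n$. By Lemmas 1 and 4, its mean is at least $c/(1+\sigma)$. It is therefore positive except with probability
$$C(1+\sigma)^2/n\le C(1/n+1/A^2).$$
When it is positive, $\|\psi_0-\beta\|\le\sqrt2=d_0$.

*One step.* Suppose $\|\psi_k-\beta\|\le d_k$. The vector normalized in Step 4 has length at least one. Normalizing it is a projection onto the unit ball, and cannot increase its distance from $\beta$. If $\|\psi_k-\beta\|\le d_k/2$, then
$$\|\psi_{k+1}-\beta\|\le(1/2+\eta)d_k\le d_{k+1}.$$

Otherwise $\beta=a\psi_k+\theta e$ with $a\ge0$ and $d_k/3\le\theta\le d_k$. Then $h_k\le c_0\sqrt\theta$, so Proposition 2 applies to $G=G(\psi_k,h_k)$. Suppose that
$$\|\hat G_k-G\|\le e^{\mathsf T}G/2.\tag{13}$$
Then $e^{\mathsf T}\hat G_k/\|\hat G_k\|\ge c_1/3$, and so $\beta^{\mathsf T}\hat G_k/\|\hat G_k\|\ge\eta d_k$. Since $\hat G_k\perp\psi_k$,
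$$\|\psi_{k+1}-\beta\|^2\le d_k^2-2\eta^2d_k^2+\eta^2d_k^2=d_{k+1}^2 .$$

*The failure probability.* The block $\mathcal B_k$ is independent of $\psi_k$. By Lemma 2 with $Z=1$, Proposition 2 and Chebyshev's inequality, the conditional probability that (13) fails is at most
$$Cp\Big(\frac1{n_k}+\frac1{n_k^2h_k}\Big)\frac{(\sigma+d_k)^2}{d_k^2}.\tag{14}$$
Put $j=J-k$ and $\gamma=(1-\eta^2)^{-1/2}>1$. By construction,
$$n_k\ge cn\max(J^{-1},j^{-2}),\qquad d_k\ge Ar(\sigma)\gamma^{j-1}.$$
In particular $n_k^2d_k\ge c$, which gives
$$\frac1{n_k^2h_k}\le\frac C{n_k}+\frac1{n_k^2(\sigma+d_k)} .$$
Thus (14) is at most
$$C\Big(\frac p{n_k}+\frac{p\sigma^2}{n_kd_k^2}+\frac{p\sigma}{n_k^2d_k^2}+\frac p{n_k^2d_k}\Big)\le C\Big(\frac{pJ}n+\frac{j^4\gamma^{-j}}A\Big).$$
Here we used $p\sigma^2/n\le r(\sigma)^2$, $p\sigma/n^2\le r(\sigma)^2$ and $p/n^2\le r(\sigma)$. Summing over $k$ and adding the initial step gives a failure probability of at most $C(pJ^2/n+1/A)$. This is below $\alpha/2$ when $A$ and $n/(p\log^2n)$ are large. $\square$

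**Proof of Corollary 1.** Split the sample in two, and let $n$ now denote the size of each half. We use the preceding results with $\alpha$ replaced by $\alpha/3$. Fit (3) to the first half with $\lambda^{-1/3}=Bp/n^2$, where $B$ is as in the proof of Theorem 1. Put $V=\lambda^{-1}\min\Lambda_n$. We claim that, with probability at least $1-2\alpha/3$,
$$c_\alpha h\le V\le C_\alpha h.\tag{15}$$
The upper bound follows from (8) and Markov's inequality.

If $h\le1/B$, Case 1 in the proof of Theorem 1 applies. At the minimizer, at least $cn^2h$ pairs have $z+y\le3/4$, so $V\ge ch$.

If $h>1/B$, then $1/(2B)\le\sigma\le1$ and $h\le2$. The rule $\operatorname{sign}(\beta^{\mathsf T}W)$ is the Bayes classifier for $S$. Its error is at least $c_\alpha$, by (9) with $\sigma$ replaced by a smaller constant if necessary. Now $\mathbb U_n$ is an average, over permutations, of averages over $\lfloor n/2\rfloor$ independent pairs. The VC inequality therefore shows that the fraction of pairs with $S\psi^{\mathsf T}W\le0$ is within $C_\alpha\sqrt{p/n}$ of its mean, uniformly in $\psi$, with the required probability. Each such pair has loss at least $1/q$. Hence $V\ge c_\alpha h$ when $n/p$ is large, and (15) follows.

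Run the algorithm on the second half with input $\hat\sigma=V/c_\alpha$. On (15) we have $\hat\sigma\ge\sigma$, so (1) and (N1) hold with noise level $\hat\sigma$ and noise $\sigma\varepsilon/\hat\sigma$. Moreover $r(\hat\sigma)\le C_\alpha r(\sigma+p/n^2)\le C'_\alpha r(\sigma)$. Theorem 2 completes the proof. $\square$

## Appendix B

We first prove Theorem 3 for estimators based on ranks, by Assouad's method, and then remove this restriction.

Put $d=p-1$ and fix $\tau>0$ with $d\tau^2\le1/2$. Let $\delta$ be uniform on $\{-\tau,\tau\}^d$, and set $\beta=(\sqrt{1-d\tau^2},\delta^{\mathsf T})^{\mathsf T}$. Write $\mathbf X=(X_1,\dots,X_n)$, and let $\Pi$ be the rank vector of the responses. Let $T_k$ be the total variation distance between the laws of $(\mathbf X,\Pi)$ given $\delta_k=\tau$ and given $\delta_k=-\tau$.

**Lemma 5.** *Under the normal model of Theorem 3, there is a universal $c_3>0$ such that $d^{-1}\sum_kT_k\le1/2$ in each of the following cases:*

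*(i) $\sigma>0$ and $\tau^2\le c_3\max(\sigma^2/n,\ \sigma/n^2)$;*

*(ii) $\tau\sqrt d+\sigma\le c_3d/n^2$.*

**Proof.** (i) By convexity of total variation, we may fix the coordinates of $\delta$ other than $\delta_k$. Let $\beta_t$ be obtained by replacing $\delta_k$ with $t\in[-\tau,\tau]$, so that $1/2\le\|\beta_t\|^2\le1$. Put $U_i=\beta_t^{\mathsf T}X_i$, and let $x_i$ be the coordinate of $X_i$ that multiplies $t$. The score for $t$ based on $(\mathbf X,\Pi)$ is
$$\sigma^{-1}\sum_ix_i\bar\varepsilon_i,\qquad\bar\varepsilon_i=E(\varepsilon_i\mid U_1,\dots,U_n,\Pi).$$
Let $\mathcal I_t$ be its second moment. Integrating the derivative of the likelihood gives $T_k\le\tau\sup_t\mathcal I_t^{1/2}$, and Jensen's inequality gives $\mathcal I_t\le n/\sigma^2$.

For a second bound, write $x_i=tU_i/\|\beta_t\|^2+V_i$. The $V_i$ are independent centered normal variables with variance at most one, and are independent of all the $U_j$ and $\varepsilon_j$. Also $E(\sum_i U_i\bar\varepsilon_i)^2\le n\|\beta_t\|^2$ by Jensen's inequality. Hence
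$$\sigma^2\mathcal I_t\le nE\bar\varepsilon_1^2+2n\tau^2 .$$

Let $K=\min_{j>1}|U_j+\sigma\varepsilon_j-U_1|/\sigma$. This variable is independent of $\varepsilon_1$, and a union bound gives $P(K\le y)\le2n\sigma y$. Given all the $U_j$ and $\varepsilon_2,\dots,\varepsilon_n$, the ranks are constant on $\{|\varepsilon_1|<K\}$. By symmetry, $\varepsilon_1I(|\varepsilon_1|<K)$ therefore has conditional mean zero given these variables and $\Pi$. It follows that
$$E\bar\varepsilon_1^2\le E\{\varepsilon_1^2I(|\varepsilon_1|\ge K)\}\le2n\sigma E|\varepsilon_1|^3\le4n\sigma .$$
Combining the two bounds,
$$T_k^2\le\min\Big(\frac{n\tau^2}{\sigma^2},\ \frac{4n^2\tau^2}\sigma+\frac{2n\tau^4}{\sigma^2}\Big),$$
which is at most $1/4$ for small $c_3$.

(ii) The ranks are determined by the signs $S_{ij}=\operatorname{sign}(Y_i-Y_j)$, and $\delta$ is independent of $\mathbf X$. With $\mathsf I$ denoting mutual information and $\mathsf H$ entropy,
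$$\mathsf I(\delta;\mathbf X,\Pi)\le\mathsf H(\Pi|\mathbf X)\le\sum_{i<j}\mathsf H(S_{ij}|\mathbf X).$$
Fix a pair, and split its difference into the first coordinate $W_1$ and the remaining vector $W_2$. Given $\mathbf X$, the variable $\delta^{\mathsf T}W_2+\sigma(\varepsilon_i-\varepsilon_j)$ is centered and sub-Gaussian with variance proxy $s^2=\tau^2\|W_2\|^2+2\sigma^2$. Thus
$$P\{S_{ij}\ne\operatorname{sign}(W_1)\mid\mathbf X\}\le\exp\{-W_1^2/(4s^2)\}.$$
The entropy of a Bernoulli variable with mean $y$ is at most $2\sqrt y$. Since $W_1$ has a bounded density and is independent of $W_2$,
$$\mathsf H(S_{ij}|\mathbf X)\le2E\exp\{-W_1^2/(8s^2)\}\le C\,Es\le C(\tau\sqrt d+\sigma).$$
Pinsker's inequality and the independence of the $\delta_k$ now give
$$\tfrac12\sum_kT_k^2\le\sum_k\mathsf I(\delta_k;\mathbf X,\Pi)\le\mathsf I(\delta;\mathbf X,\Pi)\le Cn^2(\tau\sqrt d+\sigma)\le Cc_3d .$$
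The claim follows from the Cauchy–Schwarz inequality when $c_3$ is small. $\square$

**Proof of Theorem 3.** If $\sigma\le c_3d/(2n^2)$, take $\tau\sqrt d=c_3d/(2n^2)$. Otherwise take the largest $\tau$ permitted by case (i) and by $d\tau^2\le1/2$. In both cases Lemma 5 applies, and $\tau\sqrt d\ge c\min\{1,r(\sigma)\}$. Say that an estimator *errs* if its error is at least $\tau\sqrt d/4$.

*Estimators based on ranks.* Consider a possibly randomized function of $(\mathbf X,\Pi)$. Normalize its value to a unit vector $\psi$ with nonnegative first coordinate, and guess the signs of $\delta$ from its remaining coordinates. The $k$th guess is wrong with probability at least $(1-T_k)/2$. By Lemma 5 the expected fraction of wrong guesses is at least $1/4$. So this fraction is at least $1/8$ with probability at least $1/7$.

If the estimator does not err, one of $\pm\psi$ is within $\sqrt2\,\Delta(\psi)<1/4$ of $\beta$. This must be $\psi$, since the first coordinate of $\beta$ is at least $2^{-1/2}$. Then $\|\psi-\beta\|^2<d\tau^2/8$, and fewer than $d/8$ guesses are wrong. Hence every estimator based on ranks errs with probability at least $1/7$ under the prior.

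*General estimators.* We use Ramsey's theorem, in the manner of the reduction to comparison algorithms by Moran, Snir and Manber (1985). Fix $\check\psi$ and a small $\nu>0$. Partition the line into intervals $I_1<\dots<I_M$ so finely that the latent values $\beta^{\mathsf T}X_i+\sigma\varepsilon_i$ lie in distinct intervals with probability at least $1-\nu$.

Each set $\mathcal A=\{a_1<\dots<a_n\}$ of positive integers defines a randomized estimator based on ranks,
$$\check\psi_{\mathcal A}(\mathbf X,\Pi)=\check\psi\{\mathbf X,(a_{\Pi_i}+\xi'_i)_{i\le n}\},$$
where the $\xi'_i$ are independent and uniform on $[0,1/2]$. For an $n$-element set $\mathcal J\subset\{1,\dots,M\}$, let $e_{\mathcal J}(\mathcal A)$ be the probability that the latent values occupy exactly the intervals indexed by $\mathcal J$ and that $\check\psi_{\mathcal A}$ errs. By the first part,
$$\sum_{\mathcal J}e_{\mathcal J}(\mathcal A)\ge1/7-\nu\qquad\text{for every }\mathcal A.$$

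Color $\mathcal A$ by the vector $\{e_{\mathcal J}(\mathcal A)\}_{\mathcal J}$, with each entry rounded down to a multiple of $\nu/\binom Mn$. There are finitely many colors. By Ramsey's theorem, there are integers $k_1<\dots<k_M$ all of whose $n$-element subsets have the same color. Consequently,
$$\sum_{\mathcal J}e_{\mathcal J}(\{k_j:j\in\mathcal J\})\ge1/7-2\nu.\tag{16}$$

Let $\xi_1,\dots,\xi_M$ be independent and uniform on $[0,1/2]$, and let $\Phi$ be the standard normal distribution function. Define the random strictly increasing function
$$g(t)=k_j+\xi_j+\frac{\nu}{2n}\Phi(t),\qquad t\in I_j .$$
Condition on $\delta$, $\mathbf X$ and the noises, and suppose the latent values occupy the distinct intervals indexed by $\mathcal J$. Dropping the last term of $g$ changes the law of the responses by at most $\nu$ in total variation. Once it is dropped, $\check\psi$ has the same conditional law as $\check\psi_{\mathcal A}$ with $\mathcal A=\{k_j:j\in\mathcal J\}$.

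By (16), $\check\psi$ errs with probability at least $1/7-3\nu$, averaged over $\beta$ and $g$. For small $\nu$ this exceeds $1/8$, so some fixed $\beta$ and $g$ have the stated property. $\square$
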